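\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\hd}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}
\title{\bf Minimax estimation of a drift threshold for stochastic differential equations driven by $\alpha$-stable L\'evy motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We determine how accurately a discontinuity of the drift of an equation driven by an $\alpha$-stable L\'evy motion, $1\le\alpha<2$, can be located from $n$ observations at step $\Delta\le1$. The drift and the scale are unknown functions, and the only sampling condition is $n\Delta\to\infty$. We construct an estimator and prove a matching lower bound, without logarithmic gaps. For $\alpha>1$ the minimax rate is $(n\Delta^{2-2/\alpha})^{-1}$ as long as $n\Delta^{2-1/\alpha}\le1$. Beyond that range it has a phase transition at $\alpha=3/2$, below which it is $n^{-1/(2\alpha-1)}$ whatever the step. For Cauchy noise the exponent of the rate varies continuously with the two values of the drift at the threshold, and it can be arbitrarily large.

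\medskip\noindent\textbf{Keywords:} threshold; stable L\'evy motions; unilateral kernel; minimax rate; invariant density.

\medskip\noindent\textbf{Mathematics Subject Classification:} 60G52; 62G20; 62M05; 62C20.

\section{Introduction}

Continuous-time models for interest rates and prices often have to accommodate both heavy-tailed shocks and a drift that switches when the process crosses a level. That level, the threshold $\theta$, is then a main object of inference. For an ergodic diffusion
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1.1}
\]
observed continuously on $[0,T]$, Kutoyants [16] showed that a discontinuity of $\mu$ can be located with error $1/T$. For a threshold autoregression of length $n$, Chan [4] obtained the error $1/n$. Brutsche, Hahn and Rohde [3] recently treated threshold estimation under null recurrence.

Heavy tails lead to the equation
\[
dX_t=\mu(X_{t-})\,dt+\sigma(X_{t-})\,dZ_t, \tag{1.2}
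\]
where $Z$ is an $\alpha$-stable L\'evy motion with
\[
Ee^{i\xi Z_1}=\exp\{-|\xi|^\alpha(1-i\beta\sgn(\xi)\tan(\pi\alpha/2))\}. \tag{1.3}
\]
We take either $1<\alpha<2$ and $|\beta|<1$, or $\alpha=1$ and $Ee^{i\xi Z_1}=e^{-|\xi|}$. The data are $X_{t_i}$, $t_i=i\Delta$, $0\le i\le n$. Regular drift parameters in such models can be estimated at rate $\sqrt n\Delta^{1-1/\alpha}$; see Masuda [19], Cl\'ement and Gloter [5], and Kulyk and Masuda [15]. For a smooth unknown drift, Long and Qian [18] studied the Nadaraya--Watson estimator. Song and Lin [21] studied the local linear estimator and stressed that its bias stays of second order when the kernel is unilateral.

The classical use of unilateral local linear fits is to find a break by comparing the fits on its two sides (Loader [17]). For (1.2) the theory in [21] does not reach this problem. It needs bandwidths much larger than $1/(n\Delta)$. It assumes a differentiable invariant density, which we show fails at a threshold. It also gives no consistent estimator at $\alpha=1$.

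In this paper we find the minimax rate for $\theta$, for every $\alpha\in[1,2)$ and every sampling scheme with $\Delta\le1$ and $n\Delta\to\infty$. To our knowledge it was not known for any of these values of $\alpha$. Two sources of information compete. Under fast sampling with $\alpha>1$, the signs of the increments locate $\theta$ with an error of smaller order than the diffusion rate $1/T$. Under slower sampling the information comes from a singularity of the invariant density. For $\alpha>1$ this is a cusp $|x-\theta|^{\alpha-1}$, whose derivative is locally square integrable exactly when $\alpha>3/2$. For $\alpha=1$ it is a zero or a pole $|x-\theta|^\gamma$, where
\[
\gamma=\frac1\pi\Big(\arctan\frac{\mu(\theta+)}{\sigma(\theta)}-\arctan\frac{\mu(\theta-)}{\sigma(\theta)}\Big). \tag{1.4}
\]

The closest statistical results concern independent data and white noise. Ibragimov and Has'minskii [12] treat the location of density singularities. Neumann [20] and Goldenshluger et al.\ [9], [10] treat change points under deconvolution, where the rate has an elbow at degree of ill-posedness $1/2$. Our second estimation stage adapts the zero-crossing idea of [10]. Arctangent exponents are known from the obstacle problem with critical drift (Fern\'andez-Real and Ros-Oton [6]). Other borrowed tools are credited where they are used.

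Section 2 gives the estimator and the assumptions. Section 3 states the lemmas and the two theorems, and Section 4 contains the proofs.

\section{Threshold Estimator and Assumptions}

Write $X_i=X_{t_i}$, $T=n\Delta$ and $\Pi_n=n^{-1}\sum_{i=0}^{n-1}\delta_{X_i}$. Put
\[
\ell=\Delta^{1/\alpha},\qquad N=n\ell^{2\alpha-1}=n\Delta^{2-1/\alpha}.
\]
Thus $\ell$ is the typical size of an increment. An integer $s\ge1$ will measure the smoothness of $\mu$ away from $\theta$. The estimator uses tuning constants $R,R_1,R_2,j_0,\eta_0$, which are fixed in the proof of Theorem 3.1. Ties are broken by taking the smallest candidate.

\hd{First stage.} Let $h_j=2^{-j}$ and $I_{j,k}=[kh_j,(k+1)h_j)$. Define
\[
Y_{j,k}=\begin{cases}
\dfrac{\#\{i<n:X_i\in I_{j,k},\ X_{i+1}>X_i\}}{\#\{i<n:X_i\in I_{j,k}\}},&\alpha>1\text{ and }h_j\ge R_2\ell,\\[3mm]
\log\Pi_n(I_{j,k}),&\text{otherwise},
\end{cases}
\]
with $Y_{j,k}=0$ for an empty cell. Let $k_j$ maximize $|Y_{j,k+R}-Y_{j,k}|$. The maximum is taken over $|kh_{j_0}|\le3/2$ when $j=j_0$, and over $|k-2k_{j-1}|\le3R_1$ when $j>j_0$. Put $\tilde\theta=\lim_jk_jh_j$. Unless $\alpha\ge3/2$ and $N>1$, our estimator is $\hat\theta=\tilde\theta$.

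\hd{Second stage ($\alpha\ge3/2$ and $N>1$).} With $k_0=\lceil2s/(\alpha-1)\rceil+1$, let
\[
\mathcal V=\operatorname{span}\{x^{i+k(\alpha-1)}\log^jx:\ 0\le i\le s,\ 0\le j,k\le k_0\}.
\]
This space is invariant under dilations, and $x^{\alpha-2}$ does not coincide on $(1,2)$ with any of its members. So there is a unilateral kernel $K\in C_c^\infty((1,2))$ with
\[
\int Kv=0\quad(v\in\mathcal V),\qquad\int K(x)x^{\alpha-2}dx=1. \tag{2.1}
\]
Set
\[
h_*=n^{-1/(2\alpha-1)},\qquad h_+=\ell\wedge n^{-1/(2s+2\alpha-1)},\qquad h_-=\sqrt{h_*h_+},
\]
so that $h_*\le h_-\le h_+$. Let $\mathcal H=\{2^{-i}h_+:i\ge0\}\cap[h_-,h_+]$ and
\[
\mathcal K_t(x)=\sum_{h\in\mathcal H}h^{\alpha-2}K\Big(\frac{x-t}h\Big).
\]
Then $\hat\theta$ is the minimizer of $|\Pi_n(\mathcal K_t)|$ over $|t-\tilde\theta|\le\eta_0h_-$.

\medskip
Fix $L\ge2$. A model is a strong Markov family $(P_x)$ of weak solutions of (1.2), with transition kernels $P_t$, together with an invariant law $\Pi$. Let $\mathcal M$ be the class of models satisfying (A.1)--(A.5).

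\hd{(A.1)} There is $\theta\in[-1,1]$ such that $\mu$ is $C^s$ on each side of $\theta$, with derivatives of orders $1,\dots,s$ bounded by $L$. Moreover $\mu(\theta)=\mu(\theta+)$, $|\mu(\theta\pm)|\le L$ and $|\mu(\theta+)-\mu(\theta-)|\ge1/L$.

\hd{(A.2)} $1/L\le\sigma\le L$, and the first $s+1$ derivatives of $\sigma$ are bounded by $L$.

\hd{(A.3)} $X_0$ has law $\Pi$, and the strong mixing coefficient of $X$ at lag $t$ is at most $Le^{-t/L}$.

\hd{(A.4)} $\Pi([-L,L])\ge1/L$. If $\alpha>1$, then also $\Pi(I)\ge|I|/L$ for all intervals $I\subset[-2,2]$.

\hd{(A.5)} If $\alpha=1$, the number (1.4) equals a given $\gamma\in(-1,1)\setminus\{0\}$. If $\alpha>1$, we put $\gamma=0$.

\hd{(A.6)} $0<\Delta=\Delta_n\le1$ and $T\to\infty$.

\hd{Remark 2.1.} The step may be fixed or may tend to zero, and $T$ may grow arbitrarily slowly. The proof of Theorem 3.2 constructs members of $\mathcal M$ for large $L$. The estimator depends on $\alpha,\beta,s,L$. It does not need $\gamma$, since (A.1) and (A.2) keep (1.4) away from $0$ and $\pm1$.

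\section{Technical Lemmas and Asymptotic Results}

Positive constants $c,C$ may change from line to line. They are uniform over $\mathcal M$, $n$ and $\Delta$. Let $\varphi$ be the density of $Z_1$. For $\alpha>1$ put
\[
G(x)=(1+\beta\sgn x)|x|^{\alpha-1},\qquad\delta=\tfrac12\min(\alpha-1,2-\alpha).
\]

\hd{Lemma 3.1.} \emph{Let $\alpha>1$. Then $\Pi$ has a continuous density $f$, with $c\le f\le C$ on $[-2,2]$, and the following hold.}

(i) \emph{On $[-2,2]$, $f=AG(\cdot-\theta)+f_1$, where $c\le|A|\le C$ and $|f_1(x)-f_1(y)|\le C|x-y|^{\alpha-1+\delta}$.}

(ii) \emph{There is $v\in\mathcal V$ with $|f(\theta+x)-v(x)|\le Cx^{s+\alpha-1}$ for $0<x\le1$.}

\hd{Lemma 3.2.} \emph{Let $\alpha=1$. Then $\Pi$ has the density}
\[
f(x)=\frac{c_0}{\sqrt{\sigma(x)^2+\mu(x)^2}}\exp\Big\{\frac1\pi\,\mathrm{p.v.}\!\int\Big(\frac1{x-y}+\frac y{1+y^2}\Big)\arctan\frac{\mu(y)}{\sigma(y)}\,dy\Big\}.
\]
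\emph{On $[-2,2]$ we have $f(x)=|x-\theta|^\gamma e^{f_1(x)}$, where $|f_1|\le C$, and $|f_1(x)-f_1(y)|\le C|x-y|^{1/2}$ when $x$ and $y$ lie on the same side of $\theta$.}

\hd{Lemma 3.3.} \emph{Let $\alpha>1$ and $m(x)=P_x(X_\Delta>x)$. For $|x|\le2$,}
\[
\Big|m(x)-P(Z_1>0)-\ell^{\alpha-1}\varphi(0)\frac{\mu(x)}{\sigma(x)}\Big|\le C\ell^{\alpha-1}\Big\{\ell^\delta+1\wedge\frac\ell{|x-\theta|}\Big\}.
\]

\hd{Lemma 3.4.} (i) \emph{Assume only (A.1), (A.2) and the strong Markov property. For each $M$ there is $c>0$ such that every interval $I\subset[-M,M]$ admits a probability measure $\nu$ with}
\[
P_\Delta(x,\cdot)\ge c\Delta(|I|\vee\ell)^{-\alpha}\nu,\qquad x\in I.
\]

(ii) \emph{If $g\in L^2(\Pi)$ vanishes outside an interval $I\subset[-2,2]$ and $\Pi(g)=0$, then}
\[
E\,\Pi_n(g)^2\le C(|I|\vee\ell)^\alpha\,\Pi(g^2)/T.
\]

Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. The next lemma is a weak form of an inequality of Kabanov, Liptser and Shiryaev [13].

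\hd{Lemma 3.5.} \emph{Let $P,Q$ be laws of a finite sequence, and let $p_i,q_i$ be the conditional laws of its $i$th term given the earlier terms. Then $\|P-Q\|\le4\{E_P\sum_iH^2(p_i,q_i)\}^{1/3}$.}

\medskip
We now define the rate. For $1<\alpha<2$,
\[
r_n=\begin{cases}
(n\Delta^{2-2/\alpha})^{-1},&N\le1,\\
n^{-1/(2\alpha-1)},&N>1,\ \alpha<3/2,\\
\{n\log(1+N)\}^{-1/2},&N>1,\ \alpha=3/2,\\
(n\Delta^{2-3/\alpha})^{-1/2}\vee n^{-(s+1)/(2s+2\alpha-1)},&N>1,\ \alpha>3/2.
\end{cases}
\]
For $\alpha=1$,
\[
r_n=\begin{cases}n^{-1/(1+\gamma)},&\gamma<0,\\ n^{-1/(1+\gamma)}\vee T^{-1/\gamma},&\gamma>0.\end{cases}
\]
In every case $r_n\to0$ under (A.6).

\hd{Theorem 3.1.} \emph{Under (A.6), the tuning constants can be chosen so that, for all $M\ge1$,}
\[
\limsup_{n\to\infty}\ \sup_{\mathcal M}P(|\hat\theta-\theta|>Mr_n)\le CM^{-c}.
\]

\hd{Theorem 3.2.} \emph{Assume (A.6), and let $L$ be large enough in terms of $\alpha,\beta,s,\gamma$. Then}
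\[
\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\bar\theta}\ \sup_{\mathcal M}P(|\bar\theta-\theta|\ge\epsilon r_n)\ge\tfrac12,
\]
\emph{where the infimum is over all estimators. This remains true if $\sigma\equiv1$ is known.}

\hd{Remark 3.1.} If $\alpha>1$ and $N\le1$, then $r_n=\Delta^{2/\alpha-1}/T=o(1/T)$. The threshold is thus located within a distance smaller than any bandwidth allowed in [18] or [21]. If $\alpha>1$ and $\Delta$ is fixed, then $nr_n\to\infty$. So the rate $1/n$ suggested by the Euler scheme, which is a threshold autoregression, is unattainable. For fixed $\Delta$ and $\alpha\ne3/2$, the exponents are those of [9], [10] with degree of ill-posedness $\alpha-1$.

\hd{Remark 3.2.} Let $\alpha=1$, $\sigma(\theta)=1$ and $\mu(\theta\pm)=\pm b$, and fix $\Delta$. The attracting threshold $b=-1$ is located with error $n^{-2}$, and the repelling threshold $b=1$ with error $n^{-2/3}$. As $b$ ranges over the nonzero reals, the exponent takes every value in $(1/2,\infty)$ except $1$.

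\hd{Remark 3.3.} The theorems concern rates. We do not obtain limit laws, and we do not treat $\alpha<1$ or $|\beta|=1$.

\section{Proofs}

Let $\mathcal L$ be the generator of $Z$, and put $a=\sigma^\alpha$ and $\mathcal A=a\mathcal L+\mu\partial$. We use the standard estimates (Zolotarev [22])
\[
\varphi(z)\asymp(1+|z|)^{-1-\alpha},\qquad|\varphi^{(j)}(z)|\le C(1+|z|)^{-1-\alpha-j},\quad j=1,2. \tag{4.1}
\]
The density of $Z_t$ is denoted by $\varphi_t$.

\hd{Proof of Lemma 3.1.} Put $g=a\Pi$ and $b=\mu/a$. Stationarity gives $\Pi(\mathcal A\phi)=0$ for $\phi\in C_c^\infty$, that is, $\mathcal L^*g=(bg)'$. The Fourier transform of $x_\pm^{\alpha-1}$ is $\Gamma(\alpha)e^{\mp i\pi\alpha\sgn(\xi)/2}|\xi|^{-\alpha}$ for $\xi\ne0$. By (1.3) and homogeneity, $c_1\mathcal L^*G$ is therefore the Dirac mass at $0$, for some $c_1>0$.

Let $\zeta\in C_c^\infty$ equal $1$ on $[-3,3]$. Put $k=c_1(\zeta G)'$ and $\psi=c_1\mathcal L^*((1-\zeta)G)$. The function $\psi$ and all its derivatives are bounded. Convolving the equation for $g$ with $c_1\zeta G$ gives
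\[
g=k*(bg)+\psi*g. \tag{4.2}
\]
On each compact set, then, $g\le C|k|*g+C$. Since $k$ has compact support and $|k(x)|\le C|x|^{\alpha-2}$, some convolution power of $|k|$ is bounded. Iteration shows that $g$ has a locally bounded density.

(i) For $0\le\lambda<2-\alpha$ and $|h|\le1$,
\[
\int|k(y+h)-k(y)|\,|y|^\lambda dy\le C|h|^{\alpha-1+\lambda}. \tag{4.3}
\]
With $\lambda=0$, this shows that $g$ is locally H\"older of order $\alpha-1$. Hence $f=g/a$ is continuous, and $f\ge1/L$ on $[-2,2]$ by (A.4). Also
\[
bg=A_01_{[\theta,\infty)}+F,\qquad A_0=(\mu(\theta+)-\mu(\theta-))f(\theta),
\]
with $F$ locally H\"older of order $\delta$. The increment of $k*F$ at $x$ equals $\int(k(y+h)-k(y))(F(x-y)-F(x))dy$, which is $O(|h|^{\alpha-1+\delta})$ by (4.3). Finally $k*1_{[\theta,\infty)}=c_1G(\cdot-\theta)$ on $[-2,2]$. Dividing (4.2) by $a$ proves (i), with $A=c_1A_0/a(\theta)$.

(ii) Translate $\theta$ to $0$. Say that a function has an expansion of order $\lambda$ if on $[-1,1]$ it is, up to $O(|x|^\lambda)$, a combination with bounded coefficients of bounded terms $1_{\{\pm x>0\}}|x|^{\nu}\log^j|x|$. On $[-1/2,1/2]$, (4.2) says that $g-c_1\mathcal J(bg)$ is smooth with bounded derivatives, where
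\[
\mathcal JF(x)=\int_{-1}^1G'(x-y)F(y)\,dy.
\]
We need two properties of $\mathcal J$.

First, suppose $|F(y)|\le|y|^\lambda$, where $\lambda\ge0$ and $\lambda+\alpha-1$ is not an integer. Then $\mathcal JF$ is a polynomial plus $O(|x|^{\lambda+\alpha-1})$. To see this, subtract from $G'(x-y)$ its Taylor polynomial in $x$ of degree $d=\lfloor\lambda+\alpha-1\rfloor$, whose coefficients are integrable against $F$. On $|y|\le2|x|$, every term contributes $O(|x|^{\lambda+\alpha-1})$. On $|y|>2|x|$, the remainder is at most $C|x|^{d+1}|y|^{\alpha-3-d}$ and contributes the same order.

Second, suppose $F(y)=1_{\{\pm y>0\}}|y|^\nu\log^j|y|$ with $\nu\ge0$. On $|y|\le2|x|$, substitute $y=|x|w$. On $|y|>2|x|$, expand $G'(x-y)$ in its binomial series in $x/y$ and integrate term by term. On each side of $0$, the result is $|x|^{\nu+\alpha-1}$ times a polynomial of degree at most $j+1$ in $\log|x|$, plus a power series with bounded coefficients.

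Now $g$ has an expansion of order $0$. If it has one of order $\lambda$, then $bg$ has one of order $\lambda\wedge s$, by the one-sided Taylor expansions of $b$. So $g$ has one of order $\lambda\wedge s+\alpha-1$, or of any slightly smaller order if this number is an integer. Since $s+\alpha-1$ is not an integer, we reach that order in at most $k_0$ steps. Each step raises the power of the logarithm, and the multiple of $\alpha-1$ in the exponent, by at most one. Multiplying by the Taylor expansion of $1/a$ and discarding terms that are $O(|x|^{s+\alpha-1})$ proves (ii). \hfill$\square$

\hd{Proof of Lemma 3.2.} We use the classical Hardy space method for singular integral equations. For $\operatorname{Im}z<0$, the function $\phi(x)=1/(x-z)$ is bounded and analytic in the upper half-plane. The Cauchy semigroup maps it to $\phi(x+it)$, so $\mathcal L\phi=i\phi'$. With $\nu=(\sigma-i\mu)\Pi$, the identity $\Pi(\mathcal A\phi)=0$ becomes $\int(x-z)^{-2}\nu(dx)=0$. Since $\int(1+|x|)^{-1}|\nu|(dx)<\infty$, integration in $z$ from $-i\infty$ gives $\int(x-z)^{-1}\nu(dx)=0$.

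The Poisson integral $F$ of $\nu$ is therefore analytic in the upper half-plane, and $\operatorname{Re}F>0$. By the F. and M. Riesz theorem (Garnett [8]), a measure with analytic Poisson integral is absolutely continuous. So $\Pi$ has a density $f$, and $F$ has boundary values $(\sigma-i\mu)f$. These are nonzero almost everywhere, because $1/F$ also has positive real part and hence finite boundary values.

Thus $\arg F$ is a bounded harmonic function with boundary values $-\omega$, where $\omega=\arctan(\mu/\sigma)$. Its conjugate function determines $\log|F|$ up to a constant, which gives the formula.

The function $\omega-\pi\gamma1_{[\theta,\theta+L+3]}$ is bounded, and it is Lipschitz on $[-L-1,L+1]$. Its contribution to the exponent is therefore bounded and $1/2$-H\"older on $[-L,L]$. The indicator contributes $\gamma\log|x-\theta|$ plus a smooth function. Finally, $1/L\le\Pi([-L,L])\le1$ gives $c_0\asymp1$. \hfill$\square$

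\hd{Proof of Lemma 3.3.} Fix $x$ and put
\[
w(\tau,y)=P(y+Z_{a(x)\tau}>x),\qquad w_1(\tau,y)=\partial_yw=\varphi_{a(x)\tau}(x-y).
\]
Both functions solve $\partial_\tau u=a(x)\mathcal Lu$. By (4.1) and scaling, for $\tau\le2$,
\begin{gather*}
w_1\le C\tau^{-1/\alpha},\qquad|y-x|w_1\le C,\qquad|(a(y)-a(x))\mathcal Lw|\le C\tau^{1/\alpha-1},\\
|(a(y)-a(x))\mathcal Lw_1|+|\mu(y)\partial_yw_1|\le C\tau^{-2/\alpha}.
\end{gather*}
It\^o's formula for $w_1$ gives, for $0<r,\epsilon\le1$,
\[
|E_xw_1(\epsilon,X_r)-w_1(r+\epsilon,x)|\le C\epsilon^{1-2/\alpha}. \tag{4.4}
\]
As $w_1(\epsilon,x)\asymp\epsilon^{-1/\alpha}$ and $\alpha>1$, letting $\epsilon\to0$ shows that $P_x(X_\Delta=x)=0$. Now apply It\^o's formula to $w(\Delta-r+\epsilon,X_r)$ and let $\epsilon\to0$:
\[
m(x)-P(Z_1>0)=\int_0^\Delta E_x[\mu(X_r)w_1(\Delta-r,X_r)]\,dr+O(\ell).
\]
The difference $|\mu(y)-\mu(x)|$ is bounded both by $C(1+|y-x|)$ and by $C|y-x|/|x-\theta|$. Replacing $\mu(X_r)$ by $\mu(x)$ thus costs at most $C\min(\ell^{\alpha-1},\Delta/|x-\theta|)$. By (4.4) with $\epsilon=\Delta-r$, the remaining integral is $\mu(x)\Delta w_1(\Delta,x)+O(\ell^{2\alpha-2})$. Since $\Delta w_1(\Delta,x)=\ell^{\alpha-1}\varphi(0)/\sigma(x)$, the lemma follows. \hfill$\square$

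\hd{Proof of Lemma 3.4.} (i) Let $t$ be the centre of $I$ and $h=|I|\vee\ell$. Let $\tau$ be the exit time from $(t-h,t+h)$. Apply Dynkin's formula to a smooth cutoff at scale $h$ that is $0$ on $I$ and $1$ outside this interval. For $x\in I$ we get
\[
P_x(\tau\le r)\le Cr(h^{-\alpha}+h^{-1})\le Cr/\Delta.
\]
So $P_x(\tau>r)\ge1/2$ for $r\le c\Delta$. Before $\tau$, the intensity of jumps into $[t+2h,t+3h]$ has density at least $ch^{-1-\alpha}$. The compensation formula and the strong Markov property at $\tau$ give
\[
P_\Delta(x,\cdot)\ge ch^{-1-\alpha}\int_0^{c\Delta}\int_{t+2h}^{t+3h}P_{\Delta-r}(z,\cdot)\,dz\,dr.
\]
The right side does not depend on $x$, and its mass is a constant times $\Delta h^{-\alpha}$.

(ii) We use the resolvent argument of Kipnis and Varadhan [14], which here needs no reversibility. In $L^2(\Pi)$ put
\[
\mathcal E(\phi)=\langle\phi,\phi-P_\Delta\phi\rangle=\tfrac12E(\phi(X_\Delta)-\phi(X_0))^2.
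\]
By (i), $\mathcal E(\phi)\ge c\Delta h^{-\alpha}\int_I(\phi-\nu(\phi))^2d\Pi$. Since $\Pi(g)=0$, it follows that $|\langle g,\phi\rangle|\le B\mathcal E(\phi)^{1/2}$ with $B^2=Ch^\alpha\Pi(g^2)/\Delta$.

Solve $(1+1/n)\phi-P_\Delta\phi=g$. Pairing with $\phi$ gives $\mathcal E(\phi)\le B^2$ and $\Pi(\phi^2)\le nB^2$. Moreover
\[
n\Pi_n(g)=\Pi_n(\phi)+\phi(X_0)-\phi(X_{t_n})+\sum_{i<n}\{\phi(X_{i+1})-P_\Delta\phi(X_i)\}.
\]
The last sum is a martingale whose increments have variance at most $2\mathcal E(\phi)$. Hence $E(n\Pi_n(g))^2\le CnB^2$. \hfill$\square$

\hd{Proof of Lemma 3.5.} Let $e_i=H^2(p_i,q_i)$ and $S=E_P\sum e_i$. We may assume $0<S<1$. Put $\epsilon=S^{2/3}$. Let $Q'$ use the conditional law $q_i$ while $e_1+\dots+e_i\le\epsilon$, and $p_i$ afterwards. Along every path, the product of the conditional affinities of $P$ and $Q'$ is at least $1-\epsilon$. So $H^2(P,Q')\le\epsilon$ and $\|P-Q'\|\le\sqrt{2\epsilon}$. The laws $Q$ and $Q'$ agree on $\{\sum e_i\le\epsilon\}$. Therefore $\|P-Q\|\le2\sqrt{2\epsilon}+P(\sum e_i>\epsilon)\le4S^{1/3}$. \hfill$\square$

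\hd{Proof of Theorem 3.1.}

\hd{Step 1: population contrasts.} Let $y_{j,k}$ be $\Pi(m1_{I_{j,k}})/\Pi(I_{j,k})$ at the levels that use signs, and $\log\Pi(I_{j,k})$ at the others. Put
\[
d_{j,k}=|y_{j,k+R}-y_{j,k}|,\qquad\lambda_j=(h_j\wedge\ell)^{\alpha-1}.
\]
Define $k^*=k^*(j)$ by $\theta\in I_{j,k^*+1}$. We claim that the tuning constants can be chosen so that
\[
d_{j,k^*}\ge d_{j,k}+c\lambda_j\quad\text{if }j\ge j_0,\ |kh_j|\le3/2,\ |kh_j-\theta|>R_1h_j. \tag{4.5}
\]
Write $h=h_j$ and take $R_1\ge2R+2$. For $k$ as in (4.5), the cells $I_{j,k}$ and $I_{j,k+R}$ lie on one side of $\theta$, at distance at least $R_1h/2$ from it. In the following three estimates, $c$ and $C$ do not depend on the tuning constants.

For counts with $\alpha>1$, we have $\Pi(I_{j,k})=hf(x)$ for some $x$ in the closure of the cell. Choose $R$ so that $(1+\beta)(R-2)^{\alpha-1}\ge5$. Lemma 3.1(i) gives
\[
d_{j,k^*}\ge ch^{\alpha-1}-C(Rh)^{\alpha-1+\delta},\qquad d_{j,k}\le CRR_1^{\alpha-2}h^{\alpha-1}+C(Rh)^{\alpha-1+\delta}.
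\]
For $\alpha=1$, Lemma 3.2 gives
\[
d_{j,k^*}\ge|\gamma|\log R-C,\qquad d_{j,k}\le CR/R_1+C\sqrt{Rh}.
\]
For signs, the $\Pi$-average of $1\wedge(\ell/|x-\theta|)$ over a cell is at most $C\sqrt{\ell/h}\le CR_2^{-1/2}$. With $e=Rh+h^\delta+R_2^{-1/2}$, Lemma 3.3 gives
\[
d_{j,k^*}\ge(c-Ce)\ell^{\alpha-1},\qquad d_{j,k}\le Ce\,\ell^{\alpha-1}.
\]
Choosing first $R$, then $R_1$ and $R_2$, and then $j_0$ large proves (4.5). We also require $5R_1h_{j_0}\le1/2$. From now on constants may depend on these choices.

\hd{Step 2: the first stage.} Put $W=3\cdot2^{j_0}$ and $J_j=[\theta-Wh_j,\theta+Wh_j]\cap[-2,2]$, so that $J_{j_0}=[-2,2]$. Call a cell of level $j$ relevant if it lies in $J_j$. There are at most $2W$ of them. By Lemmas 3.1 and 3.2, each of them, and also $J_{j+1}$, has $\Pi$-measure at least $ch_j^{1+\gamma}$.

Write $\Lambda(I)=\Pi_n(I)/\Pi(I)$. If $I$ is a relevant cell or $I=J_{j+1}$, Lemma 3.4(ii) applied to $1_I/\Pi(I)-1_{J_j}/\Pi(J_j)$ gives
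\[
E|\Lambda(I)-\Lambda(J_j)|\le Cv_j,\qquad v_j^2=\frac{(h_j\vee\ell)^\alpha}{Th_j^{1+\gamma}}. \tag{4.6}
\]
By (A.3), $E|\Lambda(J_{j_0})-1|\le CT^{-1/2}$. Define
\[
e(h)=\{nh^{1+\gamma}(h\wedge\ell)^{2\alpha-2}\}^{-1/2}+(h^{\alpha-1-\gamma}/T)^{1/2}.
\]
Then $v_j\le e(h_j)$. Along the levels, the first term of $e$ grows at least geometrically, and the second is geometric with ratio different from $1$. Hence
\[
\sum_{j_0\le j\le j_1}e(h_j)\le C\{e(h_{j_1})+T^{-1/2}\}.
\]
Let $\Omega_{j_1}$ be the event that $\Lambda\in[1/2,3/2]$ for all $J_j$ and all relevant cells with $j_0\le j\le j_1$. Telescoping (4.6) and using Markov's inequality, we get
\[
P(\Omega_{j_1}^c)\le C\{e(h_{j_1})+T^{-1/2}\}. \tag{4.7}
\]

We next show that, for relevant cells at a level $j\le j_1$,
\[
E\big[|(Y_{j,k+R}-Y_{j,k})-(y_{j,k+R}-y_{j,k})|;\ \Omega_{j_1}\big]\le C\lambda_je(h_j). \tag{4.8}
\]
For counts, the difference is at most $2|\Lambda(I_{j,k+R})-\Lambda(I_{j,k})|$ on $\Omega_{j_1}$, and $v_j\le C\lambda_je(h_j)$ at these levels. For signs, with $I=I_{j,k}$,
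\[
\Pi_n(I)(Y_{j,k}-y_{j,k})=\frac1n\sum_{i<n}1_I(X_i)\{1_{\{X_{i+1}>X_i\}}-m(X_i)\}+\Pi_n((m-y_{j,k})1_I).
\]
The martingale term has variance at most $\Pi(I)/n$. The function $(m-y_{j,k})1_I$ is centred, and it is bounded by $C\lambda_j$ by Lemma 3.3. So Lemma 3.4(ii) gives $E[|Y_{j,k}-y_{j,k}|;\Omega_{j_1}]\le C\{(nh_j)^{-1/2}+\lambda_jv_j\}$. This proves (4.8).

Outside an event of probability $C\{e(h_{j_1})+T^{-1/2}\}$, all the errors in (4.8) are therefore less than a third of the gap in (4.5). Then $|k_jh_j-\theta|\le R_1h_j$ for $j_0\le j\le j_1$, by induction. Indeed, at level $j_0$, and at any level following one where this bound holds, $k^*$ is a candidate and all candidates use relevant cells. By (4.5), no candidate farther than $R_1h_j$ from $\theta$ can win. The later levels move the estimate by at most $3R_1h_{j_1}$. We conclude that
\[
P(|\tilde\theta-\theta|>x)\le C\{e(x)+T^{-1/2}\},\qquad0<x\le1. \tag{4.9}
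\]
Let $\tilde r_n=r_n$ for $\alpha=1$, and $\tilde r_n=n^{-1/(2\alpha-1)}\vee(n\ell^{2\alpha-2})^{-1}$ for $\alpha>1$. Then $e(M\tilde r_n)\le2M^{-c}+T^{-1/2}$ whenever $1\le M\le1/\tilde r_n$. Since $\tilde r_n=r_n$ unless $\alpha\ge3/2$ and $N>1$, only that case remains. In it, $\tilde r_n=h_*$.

\hd{Step 3: the second stage.} Put $S=\sum_{h\in\mathcal H}h^{2\alpha-3}$. For $\alpha>3/2$, $S\asymp h_+^{2\alpha-3}$. For $\alpha=3/2$, $S\asymp1+\log(h_+/h_*)\asymp\log(1+N)$, because $h_+/h_*=\sqrt N\wedge n^{s/(2s+2)}$ and $1<N\le n$. In both cases $r_n\asymp(nS)^{-1/2}$.

Let $F(t)=\Pi(\mathcal K_t)$. By (2.1) and Lemma 3.1(ii),
\[
|F(\theta)|\le Ch_+^{s+2\alpha-2}\le C\sqrt{S/n}.
\]
By Lemma 3.1(i) and $\int K'=0$,
\[
F'(t)=\sum_{h\in\mathcal H}h^{2\alpha-3}\Big\{A\int K(x)G'\Big(x+\frac{t-\theta}h\Big)dx+O(h^\delta)\Big\}.
\]
At $t=\theta$ the integral equals $(1+\beta)(\alpha-1)$. Fix $\eta_0\le1/4$ small. For large $n$, $F'$ then has constant sign and $|F'|\ge cS$ on $U=[\theta-2\eta_0h_-,\theta+2\eta_0h_-]$.

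Take $j_1$ with $h_+\le h_{j_1}<2h_+$ and put $J=J_{j_1}$. Then $|J|\le C\ell$, and $J$ contains the support of $\mathcal K_t$ for $t\in U$. Define
\[
\xi(t)=\Pi_n(\mathcal K_t)-\Lambda(J)F(t)=\Pi_n\big(\mathcal K_t-F(t)1_J/\Pi(J)\big).
\]
The summands of $\mathcal K_t$ have disjoint supports, so $\Pi(\mathcal K_t^2)\le CS$ and $\Pi((\partial_t\mathcal K_t)^2)\le CS/h_-^2$. Lemma 3.4(ii) yields
\[
E\sup_U|\xi|\le E|\xi(\theta)|+\int_UE|\xi'(t)|\,dt\le C\sqrt{S/n}.
\]
Suppose that $|\tilde\theta-\theta|\le\eta_0h_-$ and $\Lambda(J)\in[1/2,3/2]$. Then $\hat\theta\in U$ and $|\Pi_n(\mathcal K_{\hat\theta})|\le|\Pi_n(\mathcal K_\theta)|$, so
\[
cS|\hat\theta-\theta|\le|F(\hat\theta)|+|F(\theta)|\le4|F(\theta)|+4\sup_U|\xi|.
\]
With $Q=h_-/h_*\ge1$, (4.7) and (4.9) now give
\[
P(|\hat\theta-\theta|>Mr_n)\le C(M^{-1}+Q^{-1/2}+T^{-1/2}).
\]
This suffices if $Q>M^{1/4}$. If $Q\le M^{1/4}$, use $h_+=Q^2h_*$ to get $S\le CQ^3h_*^{2\alpha-3}$, and hence $Mr_n\ge cM^{5/8}h_*$. Also $|\hat\theta-\tilde\theta|\le M^{1/4}h_*$. For large $M$, the event $|\hat\theta-\theta|>Mr_n$ then forces $|\tilde\theta-\theta|>M^{1/2}h_*$, and (4.9) applies. \hfill$\square$

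\hd{Proof of Theorem 3.2.}

\hd{Step 1: the models.} Put $\sgn0=1$. We use $\sigma=1$ and drifts
\[
\mu(x)=\bar\mu(x)+b\sgn(x-\theta),
\]
where $b\ne0$ is fixed, $\bar\mu$ is smooth, and $\bar\mu(x)+x$ and its first $s$ derivatives are uniformly bounded.

For each path of $Z$, read (1.2) as a differential inclusion for $X-Z$, allowing any sign in $[-1,1]$ at $\theta$ (Filippov [7]). Approximate $\mu$ from above by a decreasing sequence of Lipschitz drifts, interpolating on shrinking intervals adjacent to $\theta$. The corresponding solutions decrease to the maximal solution of the inclusion, which is thus adapted. Maximality gives the flow property, and hence the strong Markov property. If $b<0$, the solution is unique by monotonicity. For either sign of $b$, a solution that stays at positive distance from $\theta$ is the only one with its initial value.

The solution spends no time at $\theta$, so it solves (1.2). Indeed, $X-Z$ is locally Lipschitz. At a density point $t$ of $\{t:X_t=\theta\}$ belonging to this set, there is thus an integer $k$ such that $|Z_{t+r}-Z_t|\le kr$ on a set of $r$ with density one at $0$. For fixed $t$ and $k$, this event has probability at most $P(|Z_1|\le k)<1$ by Fatou's lemma. Its probability is zero by Blumenthal's law, and Fubini's theorem finishes the argument.

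For $V(x)=|x|^{1/2}$, variation of constants gives $P_1V\le e^{-1/2}V+C$. Lemma 3.4(i) gives a minorization of $P_1$ on every sublevel set of $V$. By Harris' theorem (Hairer and Mattingly [11]), these two properties imply that there is a unique invariant law, with
\[
\Pi(V)\le C,\qquad\|P_t(x,\cdot)-\Pi\|\le C(1+V(x))e^{-ct}. \tag{4.10}
\]
So (A.1)--(A.3) and the first part of (A.4) hold for large $L$.

We compare drifts $\mu_0,\mu_1$ with thresholds $0$ and $u=\epsilon r_n$, where $0<\epsilon\le1/2$. Denote their invariant laws by $\Pi^0,\Pi^1$. Let $\mathcal D$ be the total variation distance between the two laws of the sample when both processes start from $\Pi^0$. We shall prove that $\limsup_n\mathcal D\le C\epsilon^c$.

The same estimates will show that $\mathcal D\to0$ as the perturbation shrinks, when $\Delta=1$ and the sample size $k$ is fixed. By (4.10), $\limsup_n\|\Pi^0-\Pi^1\|\le Ce^{-ck}$ for every $k$, so $\|\Pi^0-\Pi^1\|\to0$. Every estimator errs by at least $u/2$, under one of the two models, with probability at least $(1-\mathcal D-\|\Pi^0-\Pi^1\|)/2$. It therefore suffices to bound $\mathcal D$.

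\hd{Step 2: $\alpha>1$.} Take $\mu_0(x)=-x-\sgn x$ and $\mu_1=\mu_0+w$, where $w$ is a bounded function supported in $[0,1]$, chosen below. We use the perturbation series and the three-point inequality in the manner of Bogdan and Jakubowski [2]. All times in this step are at most $1$.

The process with drift $-x$ has transition density
\[
q_t(x,y)=\varphi_{(1-e^{-\alpha t})/\alpha}(y-e^{-t}x)\asymp t\,(t^{1/\alpha}+|y-e^{-t}x|)^{-1-\alpha}.
\]
By (4.1), its derivatives of order $j\le2$ in $(x,y)$ are bounded by $Ct^{-j/\alpha}q_t$. Write $q'_t=\partial_xq_t$ and
\[
(\mathcal T_iF)_t(x,y)=\int_0^t\!\int F_r(x,z)(\mu_i(z)+z)q'_{t-r}(z,y)\,dz\,dr.
\]
It\^o's formula gives Duhamel's equation $p^i=q+\mathcal T_ip^i$ for the transition kernel with drift $\mu_i$. Iterating it gives the density $p^i=\sum_k\mathcal T_i^kq$, since the Chapman--Kolmogorov equation yields
\[
|(\mathcal T_i^kq)_t|\le\frac{C^kt^{k(1-1/\alpha)}}{\Gamma(1+k(1-1/\alpha))}\,q_t,
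\]
and the remainder tends to zero in total variation at the same speed. Hence $p^i_t\asymp q_t$, first for small $t$ and then for $t\le1$ by composition. With (4.10), this shows that the invariant densities are bounded, and are bounded below on $[-2,2]$. So (A.4) holds.

The difference $D=p^1-p^0$ satisfies $D=U+\mathcal T_1D$, where
\[
U_t=\int_0^tU_{r,t}\,dr,\qquad U_{r,t}(x,y)=\int p^0_r(x,z)w(z)q'_{t-r}(z,y)\,dz.
\]
Put $\|F\|_t^2=\iint F^2/q_t\,dx\,dy$. The Cauchy--Schwarz and Minkowski inequalities give
\[
\|(\mathcal T_1F)_t\|_t\le C\int_0^t(t-r)^{-1/\alpha}\|F_r\|_r\,dr.
\]
Summing the series $D=\sum_k\mathcal T_1^kU$, we get $\|D_\Delta\|_\Delta\le C\sup_{t\le\Delta}\|U_t\|_t$. Also $\int H^2(p^0_\Delta(x,\cdot),p^1_\Delta(x,\cdot))\,\Pi^0(dx)\le C\|D_\Delta\|_\Delta^2$. By Lemma 3.5,
\[
\mathcal D^3\le Cn\sup_{t\le\Delta}\|U_t\|_t^2. \tag{4.11}
\]

Let $\kappa_r(z)=r^{1-1/\alpha}(r^{1/\alpha}+|z|)^{-1-\alpha}$. For $|z|\le1$,
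\[
(t-r)^{-1/\alpha}q_r(x,z)q_{t-r}(z,y)\le Cq_t(x,y)\{\kappa_r(x-z)+\kappa_{t-r}(y-z)\}. \tag{4.12}
\]
To see this, put $A_1=r^{1/\alpha}+|z-e^{-r}x|$ and $A_2=(t-r)^{1/\alpha}+|y-e^{-(t-r)}z|$. Their sum is at least $t^{1/\alpha}+|y-e^{-t}x|$. If $A_1\ge A_2$, then $q_r(x,z)\le Cq_t(x,y)$. Otherwise $(t-r)^{-1/\alpha}q_{t-r}(z,y)\le Cr^{-1/\alpha}q_t(x,y)$. Since $|z|\le1$, the factors $e^{-r}$ and $e^{-(t-r)}$ can be removed from $A_1$ and $A_2$ at the cost of constants. This proves (4.12).

As $\int q_t\,dy=1$ and $\int q_t\,dx=e^t$, (4.12) implies, for $t\le\Delta$,
\[
\|U_t\|_t\le C\|\bar\kappa*|w|\|_2,\qquad\bar\kappa(z):=\int_0^\Delta\kappa_r(z)\,dr\le C|z|^{\alpha-2}(1+|z|/\ell)^{1-2\alpha}. \tag{4.13}
\]
In particular $\|U_t\|_t\le C\ell^{\alpha-1}\|w\|_2$.

First take $w=2\cdot1_{[0,u)}$, which moves the threshold to $u$. If $N\le1$, we obtain $\mathcal D^3\le Cn\ell^{2\alpha-2}u=C\epsilon$. If $u\le\ell$, then $\bar\kappa*w(y)\le Cu(u+|y|)^{\alpha-2}(1+|y|/\ell)^{1-2\alpha}$, and so
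\[
\mathcal D^3\le Cnu^2\int_0^\ell(u+y)^{2\alpha-4}dy\le C\begin{cases}nu^{2\alpha-1},&\alpha<3/2,\\ nu^2\log(1+\ell/u),&\alpha=3/2,\\ nu^2\ell^{2\alpha-3},&\alpha>3/2.\end{cases}
\]
For $N>1$ and $u=\epsilon r_n$, we have $u\le\ell$ and this bound is at most $C\epsilon$, except possibly when $\alpha>3/2$ and $r_n=n^{-(s+1)/(2s+2\alpha-1)}$.

In that remaining case put $h=n^{-1/(2s+2\alpha-1)}$, so that $u=\epsilon h^{s+1}$. Fix $\psi\in C_c^\infty((0,1))$ with integral $1$, and take
\[
w=2\cdot1_{[0,u)}-2(u/h)\psi(\cdot/h).
\]
The smooth part has $s$ uniformly bounded derivatives. Also $w$ is supported in $[0,h]$, $\int w=0$, $\|w\|_1\le Cu$ and $\|w\|_2\to0$. Put $\rho=(r\wedge(t-r))^{1/\alpha}$. Since $\|\kappa_r\|_2=Cr^{-3/(2\alpha)}$, (4.12) gives $\|U_{r,t}\|_t\le Cu\rho^{-3/2}$.

For $\rho\ge h$ we improve this bound using $\int w=0$. For $z\ge0$, the derivative bounds on $q$ imply
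\[
|q'_v(y,z)-q'_v(y,0)|\le Cz^{1/2}v^{-3/(2\alpha)}\{q_v(y,z)+q_v(y,0)\}.
\]
The power of $v$ is integrable because $\alpha>3/2$. So for $0\le z\le h\le\rho$, the equation $p^0=q+\mathcal T_0p^0$ gives
\[
|p^0_r(x,z)-p^0_r(x,0)|\le C(h/\rho)^{1/2}q_r(x,0).
\]
In the same range, $|q'_{t-r}(z,y)-q'_{t-r}(0,y)|\le C(h/\rho)(t-r)^{-1/\alpha}q_{t-r}(0,y)$. Subtracting $w(z)p^0_r(x,0)q'_{t-r}(0,y)$ inside the integral defining $U_{r,t}$ thus gains a factor $(h/\rho)^{1/2}$. Consequently
\[
\|U_t\|_t\le Cu\int_0^\infty\rho^{\alpha-5/2}\min\{1,(h/\rho)^{1/2}\}\,d\rho\le Cuh^{\alpha-3/2}.
\]
By (4.11), $\mathcal D^3\le C\epsilon^2$. This finishes the case $\alpha>1$.

\hd{Step 3: $\alpha=1$.} Let $b=\tan(\pi\gamma/2)$, and fix $\bar\mu$ vanishing on $[-1,1]$. The drifts $\mu_0=\bar\mu+b\sgn(\cdot)$ and $\mu_1=\bar\mu+b\sgn(\cdot-u)$ both satisfy (A.5). Let $X$ be the stationary solution for $\mu_0$.

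For fixed $k\ge1$ and any time interval $B$ of length at most $r\le1$,
\[
P(|X_t|\le kr\text{ for some }t\in B)\le C_kr^{1+\gamma}. \tag{4.14}
\]
Indeed, after the first such time, $Z$ moves by at most $r$ during the next $r$ time units with a fixed positive probability. In that case $|X|\le Ckr$ at the end of $B$, and Lemma 3.2 gives (4.14). If $\gamma>0$, (4.14) also shows that $\inf_{t\le T}|X_t|>0$ almost surely.

A path that avoids $[-2u,2u]$ is also the solution for $\mu_1$. Hence
\[
\mathcal D\le C(u^{1+\gamma}+Tu^\gamma). \tag{4.15}
\]
This settles the case $\gamma>0$, $r_n=T^{-1/\gamma}$. It remains to prove
\[
\mathcal D\le C(nu^{1+\gamma})^{1/3}\qquad\text{when }nu^{1+\gamma}\le1. \tag{4.16}
\]
Adding a fixed number of observation times to each step can only increase $\mathcal D$. We may therefore assume $\Delta\le1/(13A)$, where $A=5+|b|$. By (4.15) we may also assume $u<\Delta$.

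The plan is to shift the path by $u$ whenever it is near the threshold, and to remove the shift before each observation. We do this by changing jump sizes, an idea that goes back to Bismut [1].

\emph{Marked jumps.} Put $\eta=(1-\gamma)/4$ and
\[
d(t)=u+\operatorname{dist}(t,\Delta\mathbb Z),\qquad\rho(t)=d(t)^{1-\eta}u^\eta,
\]
so that $u\le\rho\le d\le2\Delta$. Mark a jump of $Z$ of size $z$ at time $t$, independently, with probability $1\wedge(z/\rho(t))^2$. Marked jumps occur at rate $4/(\pi\rho(t))$. Their size has density $\nu_t(z)$ proportional to $(|z|\vee\rho(t))^{-2}$. The unmarked part $Z^\circ$ is independent of them. It is a martingale with jumps at most $\rho(t)$ and variance rate at most $C\rho(t)$.

Cut each half of each sampling interval into blocks at the times when $d(t)=2^ju$. A block $B$ of level $j\ge0$ has $d_B\le d\le2d_B$ and $|B|\le d_B$, where $d_B=2^ju$. There are at most $2n$ blocks of each level. Let $\tau_B$ be the first time in $B$ at which $|X|\le13Ad_B$.

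Call $B$ bad if $\tau_B<\infty$ and, on the window $[\tau_B,\sup B+d_B/2]$, either some open interval of length $d_B/2$ contains no marked time, or the oscillation of $Z^\circ$ exceeds $d_B$. On this window $\rho\asymp d_B2^{-j\eta}$. By (4.14), independence of the increments after $\tau_B$, and Bernstein's inequality,
\[
P(B\text{ is bad})\le C(2^ju)^{1+\gamma}\exp(-c2^{j\eta}).
\]
Let $\mathcal G$ be the event that no block is bad and that $|X_{t_i}|>6Au$ for all $i\le n$. Then $P(\mathcal G^c)\le Cnu^{1+\gamma}$.

On $\mathcal G$ we have the following property. If $r\le t\le T$, $|X_r|\le2Ad(r)$, and $(r,t]$ contains no marked time, then
\[
t-r\le d(r)/2,\qquad|X_t-X_r|\le(1+|b|)d(r). \tag{4.17}
\]
Indeed, $\tau_B\le r$ for the block $B$ containing $r$, and this block is not bad. The drift is $\pm b$ until $X$ leaves $[-1,1]$, and the bound in (4.17) prevents that exit.

\emph{The shifted path.} Let $\chi(x)=\min\{1,(2-|x|)_+\}$. Let $t^*$ be the last marked time not after $t$, or $0$ if there is none. Put
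\[
v_t=u\chi\Big(\frac{X_{t^*}}{Ad(t^*)}\Big),\qquad Y_t=X_t+v_t.
\]
On $\mathcal G$, for $t\le T$,
\[
v_t\ne0\ \Longrightarrow\ |X_t|\le6Ad(t),\qquad\quad v_t\ne u\ \Longrightarrow\ |X_t|>2u. \tag{4.18}
\]
For the first implication, (4.17) with $r=t^*$ gives $|X_t|\le3Ad(t^*)$ and $d(t^*)\le2d(t)$. For the second, note that $|X_{t^*}|>Ad(t^*)$, and suppose $|X_t|\le2u$. Let $r\in(t^*,t]$ be the first time after $t^*$ with $|X_r|\le Ad(r)$. Any jump at $r$ is unmarked, so $|X_r|\ge(A-1)d(r)$. Then (4.17) gives $|X_t|\ge3d(r)\ge3u$, a contradiction.

By (4.18), on $\mathcal G$ we have $v_{t_i}=0$ for all $i$, and $\sgn(Y_t-u)=\sgn X_t$. Both $X_t$ and $Y_t$ lie in $[-1,1]$ whenever they differ. Hence $\mu_1(Y_t)=\mu_0(X_t)$. So $Y$ solves the equation with drift $\mu_1$ and noise $Z+v$, and it agrees with $X$ at every observation time. It is the unique solution: for $b<0$ by monotonicity, and for $b>0$ because $|Y_t-u|\ge|X_t|\wedge u$ is bounded away from zero.

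\emph{The cost of changing the noise.} Define $\tilde Z$ on the whole probability space by replacing each marked jump $z$, occurring at time $t$, by $z+g_t(z)$, where
\[
g_t(z)=u\chi\Big(\frac{X_{t-}+z}{Ad(t)}\Big)-v_{t-}1_{\{|X_{t-}|\le6Ad(t)\}}.
\]
On $\mathcal G$, (4.18) shows that $\tilde Z=Z+v$. We always have $|g_t|\le u\le\rho(t)$ and $|g_t'|\le u/(5\rho(t))$. Thus $z\mapsto z+g_t(z)$ is an increasing bijection.

Condition on $X_0$, $Z^\circ$ and the marked times. The earlier modified jumps determine the earlier original jumps, and hence $g_t$. Given them, the squared Hellinger distance between the law of the next modified jump and $\nu_t$ is
\[
\frac12\int\Big(1-\sqrt{\frac{\nu_t(z+g_t(z))(1+g_t'(z))}{\nu_t(z)}}\Big)^2\nu_t(z)\,dz\le C\Big(\frac u{\rho(t)}\Big)^2\nu_t(g_t\ne0).
\]
Here we used that $\log\nu_t$ is $2/\rho(t)$-Lipschitz, and that $g_t'=0$ almost everywhere on $\{g_t=0\}$.

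Almost surely, a jump in a block $B$ can be modified only at or after $\tau_B$. At level $j$, the expected number of such marked jumps in $B$ is at most
\[
P(\tau_B<\infty)(1+C2^{j\eta})\le C(2^ju)^{1+\gamma}2^{j\eta},
\]
while $(u/\rho)^2\le2^{-2j(1-\eta)}$ on $B$. The expected sum of the conditional squared Hellinger distances is therefore at most
\[
Cnu^{1+\gamma}\sum_{j\ge0}2^{j(\gamma-1+3\eta)}\le Cnu^{1+\gamma}.
\]
By Lemma 3.5, applied conditionally, and Jensen's inequality, the laws of $(X_0,\tilde Z)$ and $(X_0,Z)$ on $[0,T]$ are within $C(nu^{1+\gamma})^{1/3}$ in total variation. On $\mathcal G$, the solution for $\mu_1$ driven by $\tilde Z$ has the same sample as $X$. Adding $P(\mathcal G^c)$ gives (4.16), and the proof is complete. \hfill$\square$

\section{References}
\begingroup\small\parindent0pt\parskip2pt

[1] Bismut, J.-M. (1983) Calcul des variations stochastique et processus de sauts. \emph{Z. Wahrsch. Verw. Gebiete} 63, 147--235.

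[2] Bogdan, K., Jakubowski, T. (2007) Estimates of heat kernel of fractional Laplacian perturbed by gradient operators. \emph{Comm. Math. Phys.} 271, 179--198.

[3] Brutsche, J., Hahn, S., Rohde, A. (2026) Self-organized regime switching in null-recurrent dynamics. arXiv:2604.25368.

[4] Chan, K.S. (1993) Consistency and limiting distribution of the least squares estimator of a threshold autoregressive model. \emph{Ann. Statist.} 21, 520--533.

[5] Cl\'ement, E., Gloter, A. (2019) Estimating functions for SDE driven by stable L\'evy processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 55, 1316--1348.

[6] Fern\'andez-Real, X., Ros-Oton, X. (2018) The obstacle problem for the fractional Laplacian with critical drift. \emph{Math. Ann.} 371, 1683--1735.

[7] Filippov, A.F. (1988) \emph{Differential Equations with Discontinuous Righthand Sides.} Kluwer.

[8] Garnett, J.B. (2007) \emph{Bounded Analytic Functions.} Springer.

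[9] Goldenshluger, A., Juditsky, A., Tsybakov, A., Zeevi, A. (2008) Change-point estimation from indirect observations. 1. Minimax complexity. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44, 787--818.

[10] Goldenshluger, A., Tsybakov, A., Zeevi, A. (2006) Optimal change-point estimation from indirect observations. \emph{Ann. Statist.} 34, 350--372.

[11] Hairer, M., Mattingly, J.C. (2011) Yet another look at Harris' ergodic theorem for Markov chains. \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser.

[12] Ibragimov, I.A., Has'minskii, R.Z. (1981) \emph{Statistical Estimation: Asymptotic Theory.} Springer.

[13] Kabanov, Yu.M., Liptser, R.Sh., Shiryaev, A.N. (1986) On the variation distance for probability measures defined on a filtered space. \emph{Probab. Theory Related Fields} 71, 19--35.

[14] Kipnis, C., Varadhan, S.R.S. (1986) Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.} 104, 1--19.

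[15] Kulyk, O.M., Masuda, H. (2026) LAD estimation of locally stable SDE. arXiv:2603.28564.

[16] Kutoyants, Yu.A. (2012) On identification of the threshold diffusion processes. \emph{Ann. Inst. Statist. Math.} 64, 383--413.

[17] Loader, C.R. (1996) Change point estimation using nonparametric regression. \emph{Ann. Statist.} 24, 1667--1678.

[18] Long, H., Qian, L. (2013) Nadaraya--Watson estimator for stochastic processes driven by stable L\'evy motions. \emph{Electron. J. Stat.} 7, 1387--1418.

[19] Masuda, H. (2019) Non-Gaussian quasi-likelihood estimation of SDE driven by locally stable L\'evy process. \emph{Stochastic Process. Appl.} 129, 1013--1059.

[20] Neumann, M.H. (1997) Optimal change-point estimation in inverse problems. \emph{Scand. J. Statist.} 24, 503--521.

[21] Song, Y.-P., Lin, Z.-Y. (2012) Local linear estimator for stochastic differential equations driven by $\alpha$-stable L\'evy motions. arXiv:1204.1454.

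[22] Zolotarev, V.M. (1986) \emph{One-dimensional Stable Distributions.} American Mathematical Society.

\endgroup
\end{document}
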